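# Adaptive Subspaces Cost a Logarithm in Time and Nothing in Risk: Tight Excess-Risk Bounds for Randomized Subspace Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient optimizers often choose the subspace to update after looking at the training data, but existing risk bounds for randomized subspace descent (RSD) require a fixed, data-independent sampling law. For such a law with coverage $\alpha$, Liang et al. proved the convex excess-risk bounds $O(\alpha^{-1/4}N^{-1/2})$ and, under low noise, $O(\alpha^{-1/2}N^{-1})$. We remove both the independence assumption and the coverage penalty. Whenever the sampled projector is isotropic given the sample and the past, a geometric step-size warm-up attains the minimax rates $O(N^{-1/2})$ and $O(N^{-1})$. Importance weighting extends this to nonisotropic laws. We also prove matching lower bounds. With $T$ steps, relative anisotropy $\beta$ and the best step-size rule, the worst-case risk has the order of the minimax rate plus $\delta\log(1/\delta)$, where $\delta=\beta^2+1/(\alpha T)$. Warm-up is necessary: nonincreasing schedules need polynomially more steps, and the standard step $1/L$ can leave constant excess risk.

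## 1 Introduction

Restricting each update to a block or a low-dimensional subspace reduces the memory and communication needed for training. In many such methods the data decide which subspace is used. Coordinates are sampled according to gradient size [17], and low-rank directions are extracted from the gradient matrix [18, 22].

Liang et al. [11] bounded the population risk of RSD through its coverage $\alpha$, the average fraction of directions updated per step. Their sampling law is fixed before the data are seen, and they leave adaptive selection open. We ask:

*What does it cost to let the training data choose the subspaces?*

Three difficulties arise. *(i)* Stability proofs give two neighboring runs the same subspaces, whereas data-dependent laws on neighboring samples can be mutually singular. *(ii)* Empirical convergence is insufficient, since projection noise can accumulate in directions that only the population loss sees. *(iii)* Small steps suppress this noise, but using them throughout squares the number of epochs.

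We compare RSD with the gradient flow on the same sample, so no coupling of subspaces is needed. Projection noise is proportional to the gradient and is largest early in training. Small steps are therefore needed only at the start. Table 1 summarizes the outcome.

**Table 1:** Worst-case expected excess risk for smooth convex losses. Paired entries give the general and low-noise cases. The horizons in the last two rows are necessary and sufficient for the stated risk.

| Sampling law | Step sizes | Horizon | Excess risk |
|---|---|---|---|
| Fixed, isotropic [11] | $1/L$ | $\alpha^{-3/4}\sqrt N$; $N/\sqrt\alpha$ | $\alpha^{-1/4}N^{-1/2}$; $\alpha^{-1/2}N^{-1}$ |
| Fixed, uniform coordinates [20] | $1/L$ | $d\sqrt N$; $dN$ | $N^{-1/2}$; $N^{-1}$ |
| Adaptive, isotropic (here) | $1/L$ | any | $\Omega(1)$; $\Omega(1)$ |
| Adaptive, isotropic (here) | best nonincreasing | $N/\alpha$; $N^2/\alpha$ | $N^{-1/2}$; $N^{-1}$ |
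| Adaptive, isotropic (here) | geometric warm-up | $\alpha^{-1}\sqrt N\log N$; $\alpha^{-1}N\log N$ | $N^{-1/2}$; $N^{-1}$ |

We make three contributions.

- **Adaptive sampling attains the minimax risk at every coverage.** The sampling law may depend arbitrarily on the sample and the trajectory, and no divergence from a data-independent law is charged (Theorem 4.3 and Corollary 4.5).
- **Three terms determine the risk of a schedule.** They measure optimization, estimation and projection noise, and each has a matching lower bound (Theorem 4.7).
- **The remaining logarithm is unavoidable.** No step-size rule removes it, even one that reads the data. The same argument finds how much anisotropy RSD tolerates (Theorem 4.9 and Corollary 4.10).

## 2 Related work

**Randomized Subspace Descent.** Convergence of coordinate and subspace methods is studied in [14, 9]. Gradient-based sampling appears in [17, 18], and history-dependent subspaces in [5]. Convergence under gradient-proportional noise is treated in [7]. These results concern the objective being minimized. Our subject is the population risk.

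**Stability-based Generalization Analysis.** Building on [8, 10], Wang et al. [19] bounded the risk of randomized coordinate descent. Wu et al. [20] obtained dimension-free rates for uniform coordinates, and Liang et al. [11] treated all fixed isotropic laws. These are the closest results. Our auxiliary Lemma A.1 adapts the argument of [20] to projectors, and we do not count it as a contribution. PAC-Bayes analysis permits adaptive sampling at the price of a KL divergence [13], which can be infinite for our rules. Adding a ridge penalty also gives optimal rates [16], but changes the objective. We study the unregularized iteration.

**Sources of the Techniques.** Comparison with a noiseless trajectory has been used for least squares [12, 2] and for reproducibility [1]. Our lower bounds use Feldman's nearly orthogonal directions [4], and the geometric spectra behind the path-length bounds of Gupta et al. [6]. Proposition 4.12 steers the iterate with a sample-dependent signal, following [3, 15]. The minimax rate is due to [16], and lower bounds on the optimization and estimation errors of gradient descent appear in [21]. To our knowledge, the projection-noise term, the necessity of warm-up and the rate $\delta\log(1/\delta)$ are new.

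## 3 Preliminaries

### 3.1 Problem formulation

Let $\mathcal S=(\xi_1,\dots,\xi_N)$ be i.i.d. from $\mathcal D$. For a loss $f(x;\xi)$ on $\mathbb R^d$, write
$$F(x)=\mathbb E_\xi f(x;\xi),\qquad F_{\mathcal S}(x)=\frac1N\sum_{n=1}^Nf(x;\xi_n).$$
Let $x^\star$ minimize $F$. We study the last-iterate excess risk $\mathcal E=\mathbb EF(x^T)-F(x^\star)$. The letters $c,C$ and the symbol $\asymp$ refer to positive universal constants.

### 3.2 Algorithm

Put $g^t=\nabla F_{\mathcal S}(x^t)$. RSD draws an orthogonal projector $\Pi_t$ and sets
$$x^{t+1}=x^t-\eta_t\Pi_tg^t.\tag{1}$$
Let $\mathcal F_t$ contain $\mathcal S$ and everything determined before this draw, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Definition 3.1 (Conditional isotropy).** A sampling rule is *$(\alpha,\beta)$-isotropic* if, for all $t$,
$$(1-\beta)\alpha I\preceq\mathbb E_t\Pi_t\preceq(1+\beta)\alpha I.$$

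The conditional law is otherwise arbitrary. The setting of [11] is the case $\beta=0$ with i.i.d. projectors independent of $\mathcal S$.

Our upper bounds cover the more general iteration
$$x^{t+1}=x^t-\gamma_tv^t,\qquad\|\mathbb E_tv^t-g^t\|\le\beta\|g^t\|,\qquad\mathbb E_t\|v^t\|^2\le\omega_t\|g^t\|^2.\tag{2}$$
Here $\beta\in[0,1]$ is a constant, while $\gamma_t\ge0$ and $\omega_t\ge1$ are $\mathcal F_t$-measurable. It includes the following methods.

**Adaptive RSD.** An $(\alpha,\beta)$-isotropic rule in (1) gives (2) with $v^t=\Pi_tg^t/\alpha$, $\gamma_t=\alpha\eta_t$ and $\omega_t=(1+\beta)/\alpha$.

**Reweighted RSD.** Let $M_t=\mathbb E_t\Pi_t$ have $g^t$ in its range. The direction $v^t=\Pi_tM_t^\dagger g^t$ gives $\beta=0$ and $\omega_t=\langle g^t,M_t^\dagger g^t\rangle/\|g^t\|^2$. When $g^t=0$, take $v^t=0$ and $\omega_t=1$.

**Gradient-norm sampling.** Split $g^t$ into $m$ orthogonal blocks $g^t_i$, draw block $i$ with probability proportional to $\|g^t_i\|$, and reweight. Then $\omega_t=(\sum_i\|g^t_i\|)^2/\|g^t\|^2\le m$.

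We measure progress by the clock $s_t=\sum_{k<t}\gamma_k$.

## 4 Theoretical results

### 4.1 Basic assumptions

**Assumption 4.1 (Losses).** Each $f(\cdot;\xi)$ is nonnegative, convex and $L$-smooth.

**Assumption 4.2 (Scale).** The point $x^0$ is deterministic, $\|x^0-x^\star\|\le R$, and $F(x^\star)\le\bar F$. We take $R>0$ large enough that $\bar F\le NLR^2$.

Define $\tau_t=1/L+s_t$ and
$$\mathcal B(s)=\frac{R^2}s+\frac{Ls\bar F}N,\qquad s_\star=\frac1L\min\Big\{N,\sqrt{\frac{NLR^2}{\bar F}}\Big\},\qquad\epsilon_{\rm stat}=\frac{LR^2}N+\sqrt{\frac{LR^2\bar F}N}.$$
Then $1\le Ls_\star\le N$, $R^2/s_\star\le\epsilon_{\rm stat}$, and $\mathcal B(s)\le2R^2/s$ for $s\le s_\star$. No estimator has worst-case risk below $c\,\epsilon_{\rm stat}$ (Lemma A.6).

### 4.2 Upper bounds

**Theorem 4.3 (Excess risk under adaptive sampling).** *Let Assumptions 4.1–4.2 hold. Fix $s$ with*
$$1\le Ls\le N,\qquad\beta^2Ls\log(1+Ls)\le1.\tag{3}$$
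*Run (2) until the first $T$ with $s_T=s$, assumed almost surely finite. Suppose that, for a constant $\Gamma$, almost surely for all $t<T$,*
$$\omega_t\gamma_t\le\frac1L,\qquad\sum_{k\le t}\omega_k\gamma_k^2\le\Gamma\tau_t^2.\tag{4}$$
*Then*
$$\mathcal E\le C\Big(\frac{R^2}s+\frac{Ls\bar F}N+\Gamma LR^2\Big).$$

*Remark 4.4 (The projection-noise term).* The first two terms are those of gradient descent. The third bounds $L$ times the mean squared distance to the gradient flow, apart from contributions absorbed by the first two. By (4), a step costs less when the clock is already large. This favors increasing steps. See Appendix B.1.

**Corollary 4.5 (Minimax risk under geometric warm-up).** *Let Assumptions 4.1–4.2 and (3) hold, let $\omega_t\le\omega$, and use*
$$\gamma_t=\min\Big\{\frac{\tau_t}{2Ls\,\omega_t},\ s-s_t\Big\}.\tag{5}$$
*Then $\mathcal E\le C\mathcal B(s)$, and almost surely*
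$$\frac{T-1}\omega\le\sum_{t<T-1}\frac1{\omega_t}\le4Ls\log(1+Ls).\tag{6}$$
*In particular, suppose $L\|x^0-x^\star\|^2+F(x^\star)\le C_0$. For all $N\ge1$, all $\alpha\in(0,1]$ and every $(\alpha,0)$-isotropic rule, the choice $Ls=\sqrt N$ gives*
$$\mathcal E\le\frac{CC_0}{\sqrt N},\qquad T\le\frac C\alpha\sqrt N\log(2N).$$
*If also $F(x^\star)\le C_0/N$, the choice $Ls=N$ gives*
$$\mathcal E\le\frac{CC_0}N,\qquad T\le\frac C\alpha N\log(2N).$$

*Remark 4.6 (Comparison with fixed laws).* Relative to [11, Corollary 4.13], the factors $\alpha^{-1/4}$ and $\alpha^{-1/2}$ disappear, the law may depend on the data, and no bound on an empirical minimizer is needed. The horizon is longer, as the lower bounds below require. For a fixed law, neither warm-up nor the logarithm is needed (Lemma A.1). See Appendix B.2.

### 4.3 Lower bounds

In this subsection $\alpha=1/m$ for an integer $m\ge2$, and $T$ is fixed. A *step-size rule* $\eta$ chooses $\eta_t\ge0$ from the loss function, the sample, the past and its own randomness. The sampling rule then chooses the law of $\Pi_t$. Let $\mathcal W_\beta(\eta)$ be the supremum of $\mathcal E$ for (1) over all dimensions, all problems satisfying Assumptions 4.1–4.2, and all $(\alpha,\beta)$-isotropic rules.

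**Theorem 4.7 (Worst-case risk of a schedule).** *Let $\eta_0,\dots,\eta_{T-1}\in[0,1/L]$ be deterministic. Put $s=s_T$ and*
$$\Gamma(\eta)=\max_{t<T}\frac{\alpha\sum_{k\le t}\eta_k^2}{\tau_t^2}.$$
*Then $\mathcal W_0(\eta)\ge c\,(R^2/\tau_T+\Gamma(\eta)LR^2)$, already on problems with $F(x^\star)=0$. If $1\le Ls\le N$, then*
$$\mathcal W_0(\eta)\asymp\frac{R^2}s+\frac{Ls\bar F}N+\Gamma(\eta)LR^2.$$

*Remark 4.8 (Failure of the standard step).* Let $\eta_t\equiv1/L$. If $s<1/L$, then $\tau_T\le2/L$. Otherwise $\Gamma(\eta)\ge1/4$. In both cases $\mathcal W_0(\eta)\ge cLR^2$, whatever $N$ is. The guarantee of [11] thus becomes false if its independence assumption is simply dropped. See Appendix B.3.

**Theorem 4.9 (A lower bound for all step-size rules).** *Let $\beta\le1/2$ and $\delta=\beta^2+1/(\alpha T)\le1/2$. There exist a problem with $F(x^\star)=0$, in dimension $O(N+m+\log(1/\delta))$, and an $(\alpha,\beta)$-isotropic rule such that, under every step-size rule,*
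$$\Pr\big[F(x^T)\ge cLR^2\delta\log(1/\delta)\big]\ge\tfrac12.$$

**Corollary 4.10 (Optimal risk of adaptive RSD).** *For $\beta$ and $\delta$ as in Theorem 4.9, the infimum over all step-size rules satisfies*
$$\inf_\eta\mathcal W_\beta(\eta)\asymp\epsilon_{\rm stat}+LR^2\,\delta\log\frac1\delta.\tag{7}$$
*For $\alpha T\ge1$, the infimum over deterministic nonincreasing schedules in $[0,1/L]$ satisfies*
$$\inf_\eta\mathcal W_0(\eta)\asymp\epsilon_{\rm stat}+\frac{LR^2}{\sqrt{\alpha T}}.\tag{8}$$

*Remark 4.11 (Sharp horizon and anisotropy).* Take $\bar F=LR^2$ and large $N$. By (7), the rate $N^{-1/2}$ is attainable exactly when $\alpha T=\Omega(\sqrt N\log N)$ and $\beta=O(N^{-1/4}(\log N)^{-1/2})$. By (8), nonincreasing schedules need $\alpha T=\Omega(N)$. See Appendices B.4–B.5.

### 4.4 Practical interpretation

**Schedules and reweighting.** For an isotropic rule, (5) starts at $\eta_0=1/(2L^2s)$ and multiplies the step by $1+\alpha/(2Ls)$ at each iteration, except for a shortened last step. A strongly anisotropic adaptive rule should be reweighted, since otherwise (7) leaves a constant error.

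Reweighting also lets the horizon benefit from adaptivity. For a matrix gradient $G$, sampling singular directions in proportion to the singular values gives $\omega_t=\|G\|_*^2/\|G\|_F^2\le\operatorname{rank}G$. By (6), the horizon then depends on the ranks of the gradients rather than on the matrix size.

**A standard rule that overfits.** The rules in Section 4.3 are adversarial, but a common rule fails in the same way.

**Proposition 4.12 (Gradient-norm sampling without warm-up).** *For every $N\ge2$ there are a problem with $L=R=2$ and $\bar F=1$, and a fixed partition of its coordinates, on which gradient-norm sampling with $\gamma_t=1/(L\omega_t)$ has $\mathcal E\ge1/2000$ for every $T\ge2$.*

On the same problem, (5) gives $\mathcal E=O(N^{-1/2})$. See Appendix B.6.

## 5 Conclusion

RSD can choose its subspaces from the training data and still attain the minimax risk at any coverage. It suffices that the sampling be conditionally isotropic or reweighted, and that the steps warm up geometrically. Compared with a fixed isotropic law, the cost is one logarithmic factor in the horizon, and this factor is necessary.

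**Limitations and future work.** The upper bounds hold in expectation, use full gradients, and have unoptimized constants. We do not improve the nonconvex results of [11]. The lower bounds concern the last iterate of (1), and do not cover weight decay, momentum or steps chosen after the draw. The example in Proposition 4.12 has dimension superpolynomial in $N$.

## A Technical lemmas

We use three standard facts about a convex $L$-smooth function $\phi$:

- Cocoercivity: $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle$.
- Self-bounding: $\|\nabla\phi(x)\|^2\le2L(\phi(x)-\inf\phi)$.
- Its gradient flow, and its gradient steps of size at most $1/L$, are nonexpansive.

By self-bounding at $x^\star$, the function $F$ is finite, convex and $L$-smooth, and $\mathbb E\nabla f(x^\star;\xi)=0$.

**Lemma A.1 (Fixed laws, after [20]).** *Let the $\Pi_t$ be i.i.d., independent of $\mathcal S$, with mean $\alpha I$. Run (1) with a constant step $\eta\le1/L$, and let $s=\alpha\eta T$ satisfy $1\le Ls\le N$. Then*
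$$\mathcal E\le68\mathcal B(s),\qquad F(x^\star)-\mathbb EF_{\mathcal S}(x^T)\le68\mathcal B(s).$$

*Proof.* Put $e_t=\mathbb EF_{\mathcal S}(x^t)-F(x^\star)$. Smoothness gives $\alpha\eta\mathbb E\|g^t\|^2\le2(e_t-e_{t+1})$, so $e_t$ is nonincreasing. With convexity,
$$\mathbb E\|x^{t+1}-x^\star\|^2\le\mathbb E\|x^t-x^\star\|^2-2\alpha\eta e_t+2\eta(e_t-e_{t+1}).$$
Summing and using $e_0\le LR^2/2$ yields $\alpha\eta\sum_{t<T}e_t+\eta e_T\le R^2$. Put $Q=R^2/s+2\bar F$. Since $\eta\le s$ and $e_T\ge-\bar F$,
$$e_T\le R^2/s,\qquad\mathbb EF_{\mathcal S}(x^T)\le Q,\qquad\alpha\eta\sum_{t<T}\mathbb EF_{\mathcal S}(x^t)\le sQ.\tag{9}$$

Let $\tilde x^t$ be the run with $\xi_1$ replaced by an independent copy $\xi_1'$ and with the same projectors. Put $b_t=\nabla f(x^t;\xi_1)-\nabla f(\tilde x^t;\xi_1')$. Self-bounding and symmetry give $\mathbb E\|b_t\|^2\le8L\,\mathbb EF_{\mathcal S}(x^t)$. For fixed vectors $z,h$,
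$$\mathbb E\|z-\eta\Pi_th\|^2=(1-\alpha)\|z\|^2+\alpha\|z-\eta h\|^2.$$
The gradient step on the $N-1$ shared losses is nonexpansive. Hence $D_t^2=\mathbb E\|x^t-\tilde x^t\|^2$ obeys
$$D_{t+1}^2\le D_t^2+\frac{2\alpha\eta}ND_t(\mathbb E\|b_t\|^2)^{1/2}+\frac{\alpha\eta^2}{N^2}\mathbb E\|b_t\|^2.$$
Let $D=\max_{t\le T}D_t$ and $Y=s\sqrt{8LQ}/N$. Summation, Cauchy–Schwarz and (9) give $D^2\le2DY+Y^2$. Thus $D^2\le47Ls^2Q/N^2$.

The expected generalization gap $\epsilon_{\rm gen}=\mathcal E-e_T$ equals $\mathbb E[f(\tilde x^T;\xi_1)-f(x^T;\xi_1)]$. By smoothness, self-bounding and $Ls\le N$,
$$\epsilon_{\rm gen}\le\sqrt{2LQ}\,D+\frac L2D^2\le34\frac{Ls}NQ\le34\frac{R^2}s+68\frac{Ls\bar F}N.$$
The first claim follows from (9). The second follows from $-e_T\le\epsilon_{\rm gen}$, which holds because $\mathcal E\ge0$. ∎

Let $y$ be the empirical gradient flow, and write
$$y(0)=x^0,\qquad\dot y(u)=-p(u),\qquad p(u)=\nabla F_{\mathcal S}(y(u)),\qquad\psi(u)=\|p(u)\|^2.$$
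The function $\psi$ is nonincreasing, because $\|y(u+h)-y(u)\|$ is nonincreasing in $u$ for each $h>0$.

**Lemma A.2 (Risk and energy of the flow).** *If $1\le Ls\le N$, then*
$$\mathbb EF(y(s))-F(x^\star)\le68\mathcal B(s),\qquad\mathbb E\int_0^s(L^{-1}+u)\psi(u)\,du\le144\,s\mathcal B(s).\tag{10}$$
*If a random function $\pi:[0,s]\to[0,1/L]$ satisfies $\int_0^u\pi\le\Gamma(L^{-1}+u)^2$ for all $u$, then*
$$L\,\mathbb E\int_0^s\pi\psi\le582\,\Gamma LR^2+276\,\mathcal B(s).\tag{11}$$

*Proof.* Apply Lemma A.1 with $\alpha=1$ and $\eta=s/T$, and let $T\to\infty$. For each sample, Euler's method converges to $y(s)$. Fatou's lemma gives the first bound in (10). Since $0\le F_{\mathcal S}(x^T)\le F_{\mathcal S}(x^0)$, dominated convergence gives $F(x^\star)-\mathbb EF_{\mathcal S}(y(s))\le68\mathcal B(s)$.

By convexity,
$$\frac d{du}\Big[u\big(F_{\mathcal S}(y(u))-F_{\mathcal S}(x^\star)\big)+\tfrac12\|y(u)-x^\star\|^2\Big]\le-u\psi(u).$$
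Put $\kappa=L\bar F/N\le L^2R^2$, so that $s\mathcal B(s)=R^2+\kappa s^2$. Integration, followed by monotonicity of $\psi$, gives
$$\mathbb E\int_0^su\psi(u)\,du\le69(R^2+\kappa s^2),\qquad\mathbb E\psi(s)\le138\Big(\frac{R^2}{s^2}+\kappa\Big).\tag{12}$$
The sample gradients at $x^\star$ are independent and centered, so $\mathbb E\|\nabla F_{\mathcal S}(x^\star)\|^2\le2\kappa$. Hence $\mathbb E\psi(0)\le2L^2R^2+4\kappa\le6L^2R^2$. The second bound in (10) now follows from
$$\int_0^s(L^{-1}+u)\psi\le\frac{\psi(0)}{L^2}+2\int_0^su\psi.$$

For (11), let $u_0=\min\{s,R/\sqrt\kappa\}\ge1/L$. The superlevel sets of $\psi$ in $[0,u_0]$ are initial intervals. Apply the hypothesis on $\pi$ to each of them and integrate over the level:
$$\int_0^{u_0}\pi\psi\le\Gamma\Big[\frac{\psi(0)}{L^2}+2\int_0^{u_0}(L^{-1}+u)\psi\Big].$$
By (10) at $u_0$, the expectation is at most $582\,\Gamma R^2$. If $u_0<s$, then (12) gives $\mathbb E\psi(u_0)\le276\kappa$. Therefore $L\,\mathbb E\int_{u_0}^s\pi\psi\le276\kappa s\le276\,\mathcal B(s)$. ∎

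**Lemma A.3 (Tracking the flow).** *In the setting of Theorem 4.3, put $\ell=\log(1+Ls)$, and let $\pi(u)=\omega_t\gamma_t$ on $I_t=[s_t,s_{t+1})$. Then*
$$\mathbb E\|x^T-y(s)\|^2\le e^4\,\mathbb E\int_0^s\chi(u)\,du,\qquad\chi(u)=\big[23\pi(u)+\beta^2\ell(L^{-1}+u)\big]\psi(u).$$

*Proof.* Set $\gamma_t=0$ for $t\ge T$. Write $\Delta_t=x^t-y(s_t)$ and $z=x^t-y(s_{t+1})$. The flow and the interval $I_t$ are $\mathcal F_t$-measurable. By (2),
$$\mathbb E_t\|\Delta_{t+1}\|^2\le\|z\|^2-2\gamma_t\langle z,g^t\rangle+2\beta\gamma_t\|z\|\|g^t\|+\omega_t\gamma_t^2\|g^t\|^2.$$
Integrating along the flow gives $\|z\|\le\|\Delta_t\|+\int_{I_t}\|p\|$, together with
$$\|z\|^2=\|\Delta_t\|^2+2\int_{I_t}\langle x^t-y(u),p(u)\rangle\,du,$$
$$\gamma_tz=\int_{I_t}(x^t-y(u))\,du+\int_{I_t}(u-s_t)p(u)\,du.$$
Let $H=\|g^t-p(u)\|$ and $P=\|p(u)\|$, so that $\|g^t\|\le H+P$. Cocoercivity, $\beta\le1$ and $\gamma_t\le\pi(u)$ yield
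$$\mathbb E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+\int_{I_t}\Big[-\frac{2H^2}L+\pi\big((H+P)^2+4(H+P)P\big)+2\beta\|\Delta_t\|(H+P)\Big]du.$$
Now use
$$(H+P)^2+4(H+P)P\le\tfrac32H^2+23P^2,$$
$$2\beta\|\Delta_t\|H\le\frac{H^2}{2L}+2L\beta^2\|\Delta_t\|^2,$$
$$2\beta\|\Delta_t\|P\le\frac{\|\Delta_t\|^2}{\ell(L^{-1}+u)}+\beta^2\ell(L^{-1}+u)P^2.$$
Since $\pi\le1/L$, the total coefficient of $H^2$ is nonpositive. We obtain
$$\mathbb E_t\|\Delta_{t+1}\|^2\le(1+A_{t+1}-A_t)\|\Delta_t\|^2+\int_{I_t}\chi,\qquad A_t=2L\beta^2s_t+\frac{\log(1+Ls_t)}\ell.$$
By (3), $0\le A_t\le2/\log2+1<4$. Multiply by the $\mathcal F_t$-measurable factor $e^{-A_{t+1}}$, take expectations and sum. For every $n$ this gives $\mathbb E[e^{-A_n}\|\Delta_n\|^2]\le\mathbb E\int_0^s\chi$. Fatou's lemma as $n\to\infty$ completes the proof. ∎

The remaining lemmas serve the lower bounds.

**Lemma A.4 (A direction hidden from the sample, after [4]).** *Let $\xi$ be uniform on $[2N]$, and let $\rho\ge0$. There are nonnegative convex $L$-smooth functions $\varphi_\rho(\cdot;\xi)$ on $\mathbb R^{200N}$, vanishing at $0$, with the following property. Every sample has a unit vector $b_{\mathcal S}$ such that, for $|\zeta|\le\rho$,*
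$$\nabla\varphi_\rho(\zeta b_{\mathcal S};\xi_n)=0\ \text{ for all }n,\qquad\mathbb E_\xi\varphi_\rho(\zeta b_{\mathcal S};\xi)\ge\frac L4\Big(|\zeta|-\frac\rho6\Big)_+^2.$$

*Proof.* Assign an independent random sign vector $b_A$, scaled to unit length, to each $N$-element set $A\subset[2N]$. By Hoeffding's inequality, the probability that some pair has $|\langle b_A,b_{A'}\rangle|>1/6$ is at most $16^Ne^{-200N/72}<1$. Fix a family with no such pair, and put
$$K_\xi=\operatorname{conv}\{\pm\rho b_A:A\ni\xi\},\qquad\varphi_\rho(z;\xi)=\tfrac L2\operatorname{dist}(z,K_\xi)^2.$$
Take $b_{\mathcal S}=b_A$ for a set $A$ containing the sample. If $\xi\in A$, then $\zeta b_A\in K_\xi$. If $\xi\notin A$, which has probability $1/2$, then $K_\xi\subset\{z:|\langle b_A,z\rangle|\le\rho/6\}$. ∎

**Lemma A.5 (Directing the projection noise).** *Let $\alpha=1/m\le1/2$, let $m$ divide $d$, and let $\beta'\in[0,1]$. For any unit vector $b\perp g^t$, there is an $(\alpha,\beta')$-isotropic law on projectors of rank $\alpha d$ under which*
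$$x^{t+1}=x^t-\tfrac{\eta_t}2g^t\pm\tfrac{\eta_t}2\|g^t\|b\quad\text{with probabilities }(1\pm\beta')\alpha,$$
*and $x^{t+1}=x^t$ otherwise.*

*Proof.* Write $g^t=\|g^t\|\hat g$ for a unit vector $\hat g\perp b$. Complete $(\hat g\mp b)/\sqrt2$ to an orthonormal basis. Split it into $m$ equal groups, with these two vectors in different groups. Project onto the spans of those two groups with probabilities $(1\pm\beta')\alpha$, and onto each other group with probability $\alpha$. The remaining basis vectors are orthogonal to $g^t$. ∎

We call a step *active* when one of the two special groups is drawn. This has conditional probability $2\alpha$. We add unused coordinates whenever needed to make $m$ divide $d$.

**Lemma A.6 (Minimax rate, cf. [16]).** *Every estimator has worst-case excess risk at least $\epsilon_{\rm stat}/48$ under Assumptions 4.1–4.2.*

*Proof.* Put $q=\max\{1/(2N),\sqrt{\bar F/(NLR^2)}\}\le1$ and $\sigma=R\sqrt{2Nq}\ge R$. Let $x^0=0$ and $f(x;\xi)=\frac L2\xi^2(x-\xi\sigma)^2$ for $\xi\in\{0,\pm1\}$. For $\theta\in\{-1,1\}$, let $\Pr_\theta(\xi=\pm1)=\frac q2(1\pm\theta R/\sigma)$. Then
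$$F(x)=\tfrac{qL}2\big[(x-\theta R)^2+\sigma^2-R^2\big],\qquad\min F\le\bar F.$$
The Hellinger affinity of the two laws is $1-q+q\sqrt{1-R^2/\sigma^2}\ge1-1/(2N)$. The laws $P_\pm$ of the sample therefore have affinity at least $1/2$. By Cauchy–Schwarz, $\sum\min\{P_+,P_-\}\ge1/8$. At every point, the two excess risks sum to at least $qLR^2$. One expected excess risk is thus at least $qLR^2/16\ge\epsilon_{\rm stat}/48$. ∎

## B Detailed proofs of the main results

### B.1 Proof of Theorem 4.3

Smoothness and self-bounding of $F$ give
$$F(x^T)-F(x^\star)\le2\big(F(y(s))-F(x^\star)\big)+L\|x^T-y(s)\|^2.$$
For $u\in I_t$, condition (4) gives $\int_0^u\pi\le\Gamma\tau_t^2\le\Gamma(L^{-1}+u)^2$. Lemmas A.2 and A.3 therefore yield
$$\mathcal E\le136\mathcal B(s)+e^4\Big[23\big(582\,\Gamma LR^2+276\,\mathcal B(s)\big)+144\beta^2\ell Ls\,\mathcal B(s)\Big].$$
By (3), $\beta^2\ell Ls\le1$. ∎

### B.2 Proof of Corollary 4.5

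Since $\tau_t\le2s$, we have $\omega_t\gamma_t\le1/L$. In particular $s_{t+1}\le\tau_t$, so
$$\sum_{k\le t}\omega_k\gamma_k^2\le\frac{\tau_ts_{t+1}}{2Ls}\le\frac{\tau_t^2}{2Ls}.$$
Thus (4) holds with $\Gamma=1/(2Ls)$, and $\Gamma LR^2\le\mathcal B(s)$.

Before the last step, $\tau_{t+1}=\tau_t\big(1+1/(2Ls\omega_t)\big)$. Since $\log(1+x)\ge x/2$ on $[0,1]$ and $\tau_t/\tau_0\le1+Ls$, the run terminates and (6) holds. Theorem 4.3 gives the risk bound. For the two special cases, take $LR^2=C_0$ and $\omega_t=1/\alpha$, with $\bar F=C_0$ or $\bar F=C_0/N$. ∎

### B.3 Proof of Theorem 4.7

The upper bound is Theorem 4.3. For the lower bound it suffices to treat each term separately.

*Optimization and projection noise.* Fix $\mu\in(0,L/2]$. On $x=(w,z_0,\dots,z_{T-1})$, with $w\in\mathbb R$, define
$$f(x;\xi)=\frac\mu2w^2+\sum_{t<T}\varphi_{\rho_t}(z_t;\xi),\qquad\rho_t=\frac{\eta_t\mu R}2.$$
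Take $x^0=(R,0)$ and $x^\star=0$. At step $t$, use Lemma A.5 with $\beta'=0$ and with $b$ the copy of $b_{\mathcal S}$ in block $z_t$.

By induction, $0\le w^t\le R$ and $g^t=(\mu w^t,0)$. Indeed, an active step multiplies $w$ by $1-\eta_t\mu/2$ and sets $z_t=\pm\rho_t(w^t/R)b_{\mathcal S}$, where the empirical gradient vanishes. Moreover,
$$\mathbb Ew^t=R\prod_{k<t}(1-\alpha\eta_k\mu)\ge R(1-\mu s_t).$$
Lemma A.4 and Jensen's inequality give
$$\mathcal E\ge\frac\mu2(\mathbb Ew^T)^2+\frac{\alpha L}2\sum_{k<T}\rho_k^2\Big(\frac{\mathbb Ew^k}R-\frac16\Big)_+^2.$$
With $\mu=1/(2\tau_T)$, the first term is at least $R^2/(16\tau_T)$. Next let $t$ attain the maximum in $\Gamma(\eta)$, and take $\mu=1/(2\tau_t)$. Then $\mathbb Ew^k\ge R/2$ for $k\le t$, so the second term is at least $\Gamma(\eta)LR^2/288$.

*Estimation.* Assume $1\le Ls\le N$. Put $k=\lceil Ls\rceil$, $\nu=N/k\ge1$ and $\sigma^2=2\bar F/L$. Let $\xi=(j,\varepsilon)$ be uniform on $[k]\times\{\pm1\}$. Take $f(x;\xi)=\frac L2(x_j-\varepsilon\sigma)^2$ and $x^0=x^\star=0$, so that
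$$F(x)=\bar F+\frac L{2k}\sum_{j\le k}x_j^2.$$
Use any isotropic rule. The gradient is affine, so $\mathbb E[x^t\mid\mathcal S]$ follows gradient descent with steps $\alpha\eta_t$. If index $j$ occurs $n_j$ times, then $\mathbb E[x_j^T\mid\mathcal S]$ equals $\theta(n_j)$ times the mean of its labels $\varepsilon\sigma$, where
$$\theta(n)=1-\prod_{t<T}\Big(1-\frac{\alpha\eta_tLn}N\Big)\ge1-e^{-n/(2\nu)}.$$
Since $n_1\sim\operatorname{Bin}(N,1/k)$,
$$\mathbb E\theta(n_1)\ge1-\exp\big(-\nu(1-e^{-1/(2\nu)})\big)\ge1-\exp\big(-(1-e^{-1/2})\big)>0.32.$$
By Jensen's inequality and Cauchy–Schwarz,
$$\mathcal E\ge\bar F\,\mathbb E\Big[\frac{\theta(n_1)^2}{n_1}\mathbf 1_{n_1>0}\Big]\ge\bar F\,\frac{(\mathbb E\theta(n_1))^2}\nu\ge\frac{Ls\bar F}{10N}.$$
Finally, $\tau_T\le2s$ in this range, which gives the three-term bound. ∎

### B.4 Proof of Theorem 4.9

*The problem.* Put
$$J=\Big\lceil\tfrac13\log_2\tfrac1\delta\Big\rceil,\qquad a=\frac R{\sqrt J},\qquad\mu_j=2^{1-j}L,\qquad\rho=\frac R{24}\sqrt{\frac{J\delta}3}.$$
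Let
$$f(w,z;\xi)=\frac12\sum_{j=1}^J\mu_jw_j^2+\varphi_\rho(z;\xi),$$
and add an unused coordinate with unit vector $e$. Start at $w^0=(a,\dots,a)$, with all other coordinates zero, and take $x^\star=0$.

*The sampling rule.* Let $\beta'=\beta$ if $\beta^2\ge1/(2\alpha T)$, and $\beta'=0$ otherwise. We maintain $z^t=\zeta_tb_{\mathcal S}$ with $|\zeta_t|\le\rho$, so that $g^t$ lies in the $w$-space. Apply Lemma A.5 with $b=\theta_tb_{\mathcal S}+\sqrt{1-\theta_t^2}\,e$, choosing $\theta_t$ as follows.

- If $|\zeta_t|\ge\rho/3$, set $\theta_t=0$. Then $\zeta$ never moves again.
- Otherwise, take the largest $\theta_t\in[0,1]$ with $\theta_t\eta_t\|g^t\|/2\le2\rho/3$.

This preserves $|\zeta_t|\le\rho$. Define the path lengths
$$\Lambda_w=\sum_{t<T}\|w^{t+1}-w^t\|,\qquad\Lambda_\zeta=\sum_{t<T}|\zeta_{t+1}-\zeta_t|.$$
Every active step with $\theta_t<1$ ends with $|\zeta_{t+1}|\ge\rho/3$. Consequently,
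$$|\zeta_T|<\rho/3\quad\Longrightarrow\quad\Lambda_w=\Lambda_\zeta.\tag{13}$$

*The hidden path is short.* If $\beta'=0$, then $\zeta_t$ is a bounded martingale, so $\mathbb E\sum_t(\zeta_{t+1}-\zeta_t)^2\le\rho^2$. The expected number of active steps is $2\alpha T$. Cauchy–Schwarz gives $\mathbb E\Lambda_\zeta\le\rho\sqrt{2\alpha T}$.

If $\beta'=\beta>0$, then $\beta\,\mathbb E\Lambda_\zeta=\mathbb E\zeta_T\le\rho$.

Since $\max\{\beta^2,1/(2\alpha T)\}\ge\delta/3$, both cases give $\mathbb E\Lambda_\zeta\le\rho\sqrt{3/\delta}=R\sqrt J/24$. By Markov's inequality,
$$\Pr\big[\Lambda_\zeta<R\sqrt J/12\big]\ge1/2.\tag{14}$$

*Optimization requires a long path.* Call $j$ *idle* at time $t$ if $w_j^k\in[a/2,3a/2]$ for all $k\le t$. Suppose some index is idle at time $t$, and let $i$ be the smallest. The displacement $w^{t+1}-w^t$ is a multiple of $(\mu_jw_j^t)_j$. Hence
$$\sum_{j\text{ idle}}|w_j^{t+1}-w_j^t|\le\sum_{j\ge i}3\cdot2^{i-j}\,|w_i^{t+1}-w_i^t|\le6\|w^{t+1}-w^t\|.$$
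If no index is idle at time $T$, each coordinate has travelled at least $a/2$ in steps begun while it was idle. In that case $\Lambda_w\ge Ja/12=R\sqrt J/12$.

*Conclusion.* Work on the event in (14). If $|\zeta_T|\ge\rho/3$, Lemma A.4 gives
$$F(x^T)\ge L\rho^2/144\ge cLR^2J\delta.$$
Otherwise, (13) and the preceding paragraph show that some index is idle at time $T$. Since $J^22^J\le8^J\le8/\delta$,
$$F(x^T)\ge\frac{\mu_Ja^2}8=\frac{LR^2}{4J2^J}\ge\frac{LR^2J\delta}{32}.$$
As $J\ge\frac13\log_2(1/\delta)$, the theorem follows. ∎

### B.5 Proof of Corollary 4.10

*Equation (7).* The lower bound combines Theorem 4.9 with Lemma A.6, the latter applied to RSD with uniformly sampled coordinates.

For the upper bound, if $\delta\ge1/100$, take all steps equal to zero. The risk is at most $LR^2/2$, which has the required order. If $\delta<1/100$, put
$$Q=\frac1{16\delta\log(1/\delta)}\ge1,\qquad Ls=\min\{Q,Ls_\star\}.$$
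Since $1+Q\le1/\delta$, we have $Ls\log(1+Ls)\le1/(16\delta)$, so (3) holds. Use (5) with $\omega_t=(1+\beta)/\alpha\le2/\alpha$. By (6), it takes at most $1+1/(2\alpha\delta)\le1+T/2\le T$ steps, and we fill the rest with zeros. Its risk is at most
$$\frac{CR^2}s\le C\Big(\epsilon_{\rm stat}+\frac{LR^2}Q\Big).$$

*Equation (8).* Write $K=\alpha T$. If $Ls<1$, Theorem 4.7 gives $\mathcal W_0(\eta)\ge cLR^2$. Otherwise, let $t$ be the first index with $s_{t+1}\ge1/L$, so that $\tau_t\le2/L$. The schedule is nonincreasing, so the mean of its first $t+1$ steps is at least $s/K$. By Cauchy–Schwarz,
$$\alpha\sum_{k\le t}\eta_k^2\ge s_{t+1}\cdot\frac{s_{t+1}}{\alpha(t+1)}\ge\frac s{LK}.$$
Thus $\Gamma(\eta)\ge Ls/(4K)$, and Theorem 4.7 gives
$$\mathcal W_0(\eta)\ge cLR^2\Big(\frac1{Ls}+\frac{Ls}K\Big)\ge\frac{cLR^2}{\sqrt K}.$$
Lemma A.6 supplies the term $\epsilon_{\rm stat}$.

For the upper bound, take $Ls=\min\{\sqrt K,Ls_\star\}$ and the constant step $s/K\le1/L$. Then $\Gamma(\eta)\le Ls/K\le K^{-1/2}$, and Theorem 4.3 applies. ∎

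### B.6 Proof of Proposition 4.12

*The problem.* Let $\xi$ be uniform on $[N^2]$, and put $\varepsilon=1/100$. One block consists of $(w,q)\in\mathbb R\times\mathbb R^{N^2}$. The other blocks are single coordinates $z_{A,k}$, indexed by $N$-element sets $A\subset[N^2]$ and $k\in[M]$. Write
$$\bar z_A=\frac1M\sum_kz_{A,k},\qquad\lambda_A(q)=2N\sum_{j\in A}q_j-(2N-1)\sum_jq_j.$$
Start at $x^0=0$, with the loss
$$f(x;\xi)=\frac{(w-1)^2}2+\frac{\|q-\varepsilon e_\xi\|^2}2+\frac12\sum_{A\not\ni\xi}\sum_kz_{A,k}^2+\frac12\sum_A\Big(a\lambda_A(q)-\frac{\bar z_A}{a\varepsilon}\Big)_+^2.$$
The last term is $\frac12\|(Bx)_+\|^2$ for a matrix $B$ with
$$\|B\|_F^2=\sum_A\Big(a^2\|\nabla\lambda_A\|^2+\frac1{a^2\varepsilon^2M}\Big).$$
Choose $a\in(0,1]$ small and then $M$ large, so that $\|B\|_F\le1$. The loss is then nonnegative, convex and $2$-smooth. Also $F(1,0,0)=\varepsilon^2/2$, while
$$F(x)\ge\tfrac14\big\|x-(1,\varepsilon\mathbb Ee_\xi,0)\big\|^2.$$
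Hence a minimizer exists, $F(x^\star)\le\varepsilon^2/2$, and $\|x^\star\|\le2$.

*The first step.* With probability at least $1/2$ the observations are distinct. Condition on this event, and call their set $A_0$. At $x^0$ only the first block has a nonzero gradient, so $\omega_0=1$ and
$$w^1=\tfrac12,\qquad q^1=\frac\varepsilon{2N}\mathbf 1_{A_0},\qquad z^1=0.$$
It follows that $\lambda_{A_0}(q^1)=\varepsilon/2$, and $\lambda_A(q^1)\le-\varepsilon/2$ for $A\ne A_0$.

*The second step.* At $x^1$, each $z_{A_0,k}$ has partial derivative $-1/(2M)$, and the other single coordinates have derivative zero. The gradient of the first block has norm $G\in[\frac12,\frac12+\varepsilon]$. The rule therefore selects some $z_{A_0,k}$ with probability $\frac{1/2}{G+1/2}\ge\frac13$. It increases that coordinate by
$$\frac{\|g^1\|^2}{L\sum_i\|g_i^1\|}\ge\frac{G^2}{2(G+1/2)}\ge\frac18.$$

*Later steps.* The partial derivative of $F_{\mathcal S}$ in $z_{A_0,k}$ is nonpositive everywhere, so this coordinate never decreases. A fresh observation lies outside $A_0$ with probability at least $1/2$. On the event above, $F(x^T)\ge1/256$ for all $T\ge2$. Therefore
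$$\mathcal E\ge\frac12\cdot\frac13\cdot\frac1{256}-\frac{\varepsilon^2}2\ge\frac1{2000}.\qquad∎$$
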